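# On the Population Convergence of Sign-Sparse Descent: Minibatch Sampling Gives a Sharp Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

DynSignSparseSGD adapts a model on a small, repeatedly used support set by moving $k$ coordinates along their gradient signs. Its existing population bound contains a finite-shot bias evaluated along the training trajectory, so it gives no rate in the number $n$ of examples. We determine this rate for every batch size, up to logarithmic factors and without changing the optimizer. If the gradient noise has an envelope with a finite $q$th moment, $q\ge2$, the best batch size gives a population-gradient norm of order $(k/n)^{(q-1)/(3q-2)}$. For bounded noise this is $(k/n)^{1/3}$, whereas fresh-sample and union-bound arguments give $(k/n)^{1/4}$. Only the population risk needs a curvature bound, and the model dimension enters logarithmically. Matching lower bounds hold for every deterministic step schedule. They also show that full-batch training has the slower rate $(k/n)^{1/4}$. The main tool is a generalization bound for minibatch procedures that is logarithmic in the number of possible updates.

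## 1 Introduction

Few-shot adaptation visits the same labeled examples many times. Each iterate therefore depends on the data used to estimate its gradient. Mrabah, Ben Ayed, Hosseini, and Granger (2026) proposed SignSparseSGD and DynSignSparseSGD for this regime. Their main theorem (Theorem 1 in their Appendix F.6) bounds the average population-gradient norm by an optimization term, a minibatch error, and a finite-shot bias.

That theorem does not say how large the bias becomes. Its authors offer a certificate computed from an independent reference set, and a second theorem that assumes alignment with the population gradient. Neither gives a rate from the size of the support set. How close to population stationarity can the optimizer come with $n$ examples, and which batch size should it use?

A sign-sparse step has description length $H\approx k\log(d/k)$ in dimension $d$. A union bound over trajectories thus limits the bias after $T$ steps to order $\sqrt{HT/n}$. This argument ignores that each step reads only a random minibatch. For bounded noise and batch size $b$, we prove that the bias is at most a constant times

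$$
\sqrt{\frac{H\,(1+Tb/n)}{n}}+\frac{HT}{n}.
$$

Under the square root, the number of steps is replaced by the number of epochs $Tb/n$.

**Contributions.** **(1)** We replace both gradient-error terms of the population bound by explicit quantities, for the dynamic and the static optimizer (Theorem 1). No reference set or alignment condition is required. **(2)** We prove that the resulting rate of DynSignSparseSGD is sharp up to logarithms, jointly in the sample size, batch size, sparsity, noise level, noise moment, curvature, and objective gap (Corollary 1 and Theorem 2). **(3)** We give a bias bound for any adaptive procedure that emits a short message from each random minibatch (Proposition 1).

## 2 Related Work

**Sign-based optimization.** Bernstein et al. (2018) analyzed SignSGD, and Park and Lee (2023) combined signs with top-$k$ selection. Tao, Yu, and Zhang (2026) gave a tight oracle analysis of SignSGD. These works use a stochastic gradient oracle, so a population guarantee requires fresh examples at every step. The oracle rate is $n^{-1/4}$, which is optimal in Euclidean geometry (Arjevani et al. 2023). Variance reduction attains $n^{-1/3}$ under mean-square smoothness of the individual losses (Fang et al. 2018). We assume no such smoothness.

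**Adaptive data analysis.** The union bound over short transcripts appears in Dwork et al. (2015b). The closest work is Blanc (2023), who showed that subsampling alone limits adaptive bias. For $T$ queries on $b$ examples, each with $m$ possible answers, he bounds the mutual information with the sample by $4Tb(m-1)/n$. The resulting bias is of order $\sqrt{Tbm}/n$. Here $m$ is exponential in $k$ and at least $d$. Proposition 1 gives $(\sqrt{Tb\log m}+T\log m)/n$ instead. Blanc's bound remains better for very small alphabets and long runs. Our comparison with a run that omits one example follows Feldman and Steinke (2018) and Blanc.

Other approaches change how the data are accessed, through added noise (Bassily et al. 2016; Zhou et al. 2020) or learned sample weights (Gribelyuk et al. 2026). They lead to different optimizers, which our results do not cover.

**Overfitting constructions.** Amir, Koren, and Livni (2021) separated gradient descent from SGD in convex learning. Koren et al. (2022) and Vansover-Hager, Koren, and Livni (2025) make the iterate memorize training examples. Lemma 7 borrows this idea. Lemma 6 adapts the classical attack that aggregates the signs of empirical correlations; see Dwork et al. (2015a).

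## 3 Sign-Sparse Optimization on a Reused Support Set

**Setup and notation.** The support set $D=(z_1,\dots,z_n)$ has independent entries. Their laws may differ, which covers sampling a fixed number of shots per class. The loss $\ell(\Theta;z)$ is differentiable in $\Theta\in\mathbb R^d$. The population risk is $F=\frac1n\sum_i\mathbb E\,\ell(\cdot\,;z_i)$, and gradients commute with this expectation.

The coordinates are divided into blocks $\mathcal I_r$ with sizes $d_r$ and budgets $1\le k_r\le d_r$. Put $k=\sum_rk_r$. Let $\mathcal U$ contain the vectors in $\{-1,0,1\}^d$ with at most $k_r$ nonzero entries in block $r$. The map $Q(v)\in\mathcal U$ keeps the signs of the $k_r$ largest magnitudes in each block, with a fixed tie rule. An unsubscripted norm always denotes the blockwise top-$k$ norm

$$
\|v\|=\max_{s\in\mathcal U}\langle v,s\rangle=\langle v,Q(v)\rangle .
$$

The number of choices of a support together with its signs is $\prod_r\binom{d_r}{k_r}3^{k_r}\le e^H$, where

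$$
H=k\log(3ed/k).
$$

**Updates.** The minibatches $B_0,B_1,\dots$ are uniform $b$-subsets of $\{1,\dots,n\}$, independent of each other and of $D$. The initial point $\Theta_0$ and the steps $\lambda_t>0$ are deterministic. Both optimizers use

$$
g_t=\frac1b\sum_{i\in B_t}\nabla\ell(\Theta_t;z_i),\qquad \Theta_{t+1}=\Theta_t-\lambda_ts_t .
$$

DynSignSparseSGD takes $s_t=Q(g_t)$. SignSparseSGD takes the signs of $g_t$ on the support $S$ selected at $t=0$. With $\Lambda_T=\sum_{t<T}\lambda_t$, the iterates stay in

$$
\mathcal A_T=\{\Theta:\ \|\Theta-\Theta_0\|_\infty\le\Lambda_T,\ \|(\Theta-\Theta_0)_{\mathcal I_r}\|_1\le k_r\Lambda_T\text{ for all }r\}.
$$

**Assumption 1 (Population smoothness and a noise envelope).**

1. There are $\Delta,\bar L>0$ and $L_1,\dots,L_d\ge0$ such that, for all $\Theta,\Theta'\in\mathcal A_T$, we have $F(\Theta)\ge F(\Theta_0)-\Delta$ and
$$F(\Theta')\le F(\Theta)+\langle\nabla F(\Theta),\Theta'-\Theta\rangle+\tfrac12\sum_jL_j(\Theta'_j-\Theta_j)^2 .$$
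Moreover, $\sum_jL_js_j^2\le\bar L$ for every $s\in\mathcal U$.
2. A function $G$ satisfies $\|\nabla\ell(\Theta;z)-\nabla F(\Theta)\|\le G(z)$ on $\mathcal A_T$. Writing $\sigma_u=(\frac1n\sum_i\mathbb E\,G(z_i)^u)^{1/u}$, with the essential supremum for $u=\infty$, we have $\sigma_q\le\sigma$ for some $q\in[2,\infty]$ and $\sigma>0$.

Part (1) is the hypothesis of Mrabah et al. We write $V=\Delta\bar L$ and let $p\in[1,2]$ satisfy $1/p+1/q=1$.

**The existing bound.** Define the finite-shot bias, the minibatch error, and the stationarity measure by

$$
e_D(\Theta)=\frac1n\sum_i\nabla\ell(\Theta;z_i)-\nabla F(\Theta),\qquad
\xi_t=g_t-\nabla F(\Theta_t)-e_D(\Theta_t),
$$

$$
\mathcal G_T=\frac1{\Lambda_T}\sum_{t<T}\lambda_t\,\mathbb E\|\nabla F(\Theta_t)\| .
$$

Averaged over $D$, the dynamic bound of Mrabah et al. gives

$$
\mathcal G_T\le\frac{\Delta}{\Lambda_T}+\frac{\bar L}{2\Lambda_T}\sum_{t<T}\lambda_t^2+\frac2{\Lambda_T}\sum_{t<T}\lambda_t\,\mathbb E\big[\|e_D(\Theta_t)\|+\|\xi_t\|\big].\tag{1}
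$$

## 4 Results and Discussion

**Main result.** For $h\ge1$, define

$$
\Phi(h)=\min\left\{\sigma,\ \sqrt V,\ \ \sigma\sqrt{\frac hb}+\Big(\frac{\sigma^2Vhb}{n^2}\Big)^{1/4}+\Big(\frac{\sigma^pVh}{n}\Big)^{\frac1{2+p}}\right\}.\tag{2}
$$

For every batch size $1\le b\le n$, this function describes DynSignSparseSGD from both sides. Here and below, $c$ and $C$ are universal positive constants.

- An explicit horizon $T\le1+nV/\sigma^2$ and constant step give $\mathcal G_T\le C\,\Phi(H)$ on every problem satisfying Assumption 1 (Corollary 1).
- For every horizon and step schedule, some such problem has $\mathbb E\min_{t\le T}\|\nabla F(\Theta_t)\|\ge c\,\Phi(k)/\sqrt{\log(2T)}$ (Theorem 2).

Since $\Phi(H)\le\Phi(k)\sqrt{\log(3ed/k)}$, the bounds differ only by logarithmic factors.

**Main comparison.** The table takes $\sigma=V=1$ and $k\le n$, and omits logarithms.

| Setting | Rate | Status |
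|---|---|---|
| Fresh minibatches, or Eq. (1) with a union bound | $(k/n)^{1/4}$ | standard upper bound |
| Full batch, any $q\ge2$ | $(k/n)^{1/4}$ | tight |
| Best batch size, $q$th moment | $(k/n)^{(q-1)/(3q-2)}$ | tight |
| Best batch size, bounded noise | $(k/n)^{1/3}$ | tight |

The exponent exceeds $1/4$ for every $q>2$. The cube-root rate also holds under pointwise sub-exponential noise, without an envelope (Corollary 2). Some noise condition is necessary, because $\Phi(k)=\sqrt V$ for large $\sigma$.

**Effect of the batch size.** The first summand in Eq. (2) is minibatch noise and decreases with $b$. The second is overfitting spread weakly over all examples and increases with $b$. They balance at $b\approx k^{1/3}n^{2/3}$. The third comes from memorizing a few examples and does not depend on $b$. For bounded noise, the tuned run lasts about $(n/k)^{1/3}$ epochs.

**Limitations.** Our bounds average over $D$, whereas the original form of Eq. (1) is conditional on $D$. They cover independent minibatches and do not cover reshuffling. They are informative only when $H$ is small relative to $n$, so they do not explain the reported CLIP accuracies, where $k$ exceeds $n$. Theorem 2 concerns this optimizer, and other learners may be faster. Its losses depend on the schedule and may have large individual curvature, as Assumption 1 permits.

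**Conclusion.** Random minibatches and short updates together limit the cost of reusing a support set. This gives DynSignSparseSGD an explicit population rate that is tight at every batch size and improves polynomially on its full-batch rate whenever $q>2$.

## Appendix A. Generalization from Minibatch Sampling

### A.1 The information in one update

Let $\psi(x)=x\log x-x+1$ for $x\ge0$. The standard inequality $\psi(x)\ge\frac{3(x-1)^2}{2(x+2)}$ gives

$$
\psi(x)\ge\tfrac38(x-1)^2\quad(x\le2),\qquad \psi(x)\ge\tfrac38(x-1)\quad(x>2).\tag{3}
$$

The first lemma is an instance of entropic independence (Anari et al. 2022). We include its short proof.

**Lemma 1 (Membership information).** Let $B$ be a uniform $b$-subset and $\rho=b/n$. Let $Y$ take at most $e^H$ values, and put $x_i(y)=\Pr(i\in B\mid Y=y)/\rho$. Then $\sum_i\rho\,\mathbb E\,\psi(x_i(Y))\le H$.

*Proof.* Fix $y$ of positive probability. The numbers $x_i=x_i(y)$ have mean one. By Maclaurin's inequality, the average $Z$ of $\prod_{i\in B}x_i$ over all $b$-subsets is at most one. The variational inequality for relative entropy gives

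$$
\mathrm{KL}\big(\mathrm{law}(B\mid y)\,\|\,\mathrm{law}(B)\big)\ge\mathbb E\Big[\sum_{i\in B}\log x_i\,\Big|\,y\Big]-\log Z\ge\sum_i\rho x_i\log x_i=\sum_i\rho\,\psi(x_i).
$$

The left side averages to the mutual information $I(B;Y)$, which is at most $H$. ∎

By Bayes' rule, $x_i$ is also the density of $\mathrm{law}(Y\mid i\in B)$ with respect to $\mathrm{law}(Y)$.

**Lemma 2 (Minibatch error).** For fixed vectors $v_1,\dots,v_n$ and a uniform $b$-subset $B$,

$$
\mathbb E\Big\|\frac1b\sum_{i\in B}v_i-\frac1n\sum_iv_i\Big\|\le\Big(\frac1n\sum_i\|v_i\|^2\Big)^{1/2}\sqrt{\frac{2H}{b}} .
$$

*Proof.* Let $Y$ be $Q$ applied to the vector inside the norm. Conditioning on $Y$ shows that the left side equals $\frac1n\sum_i\mathbb E[(x_i(Y)-1)\langle Y,v_i\rangle]$. Pinsker's inequality gives $\mathbb E|x_i-1|\le\sqrt{2\mathbb E\psi(x_i)}$. Now use $|\langle Y,v_i\rangle|\le\|v_i\|$, Cauchy–Schwarz, and Lemma 1. ∎

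### A.2 Omitting one example

A *minibatch process* has $\tau$ rounds. Round $t$ draws a uniform $b_t$-subset $B_t$, independently of $D$ and the past. The sizes $b_t\le n/3$ are deterministic. The round then emits a symbol $Y_t$ from a fixed alphabet of size at most $e^H$. The emission rule may be randomized, but it reads only the earlier symbols, $B_t$, and the examples indexed by $B_t$.

Fix $D$. Let $P$ be the law of the transcript $Y=(Y_0,\dots,Y_{\tau-1})$. Let $P_{-i}$ be its law when every minibatch is instead uniform among the subsets avoiding $i$. Put $\rho_t=b_t/n$.

**Lemma 3 (Leave-one-out total variation).** There are $A_i,I_i\ge0$ with $\sum_iA_i\le H\sum_t\rho_t$ and $\sum_iI_i\le H\tau$ such that

$$
\mathrm{TV}(P,P_{-i})\le\sqrt{3A_i/2}+4I_i\qquad(1\le i\le n).
$$

*Proof.* All expectations are under the original process with $D$ fixed. Define

$$
x_{t,i}=\frac{\Pr(i\in B_t\mid Y_0,\dots,Y_t)}{\rho_t},\qquad A_i=\sum_t\rho_t^2\,\mathbb E\psi(x_{t,i}),\qquad I_i=\sum_t\rho_t\,\mathbb E\psi(x_{t,i}).
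$$

Lemma 1, applied conditionally on the earlier symbols, gives both bounds on the sums.

Fix $i$. Given the earlier symbols, the law of $Y_t$ is a mixture over the events $i\in B_t$ and $i\notin B_t$. The second component is the transition law of $P_{-i}$. Its density with respect to the mixture is $(1-\rho_tx_{t,i})/(1-\rho_t)$. Hence

$$
\frac{dP_{-i}}{dP}=\prod_t(1+u_t),\qquad u_t=-\frac{\rho_t}{1-\rho_t}(x_{t,i}-1),
$$

and the $u_t$ are martingale differences.

Split $u_t=u_t'+u_t''$, where $u_t'=u_t\mathbf 1\{x_{t,i}\le2\}$. Since $\rho_t\le1/3$, we have $|u_t'|\le1/2$ and $-1\le u_t''\le0$. Equation (3) gives

$$
(u_t')^2\le6\rho_t^2\psi(x_{t,i}),\qquad (u_t')^2+|u_t''|\le4\rho_t\psi(x_{t,i}).\tag{4}
$$

The density factors as $M'M''$, with $M'=\prod_t(1+u_t')$ and $M''=\prod_t(1+u_t'')\in[0,1]$. Therefore

$$
(1-M'M'')_+\le(1-M')_++(1-M''),\qquad 1-M''\le\sum_t|u_t''| .
$$

Because $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we also have

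$$
1-M'\le-\log M'\le-\sum_tu_t'+\sum_t(u_t')^2 .
$$

The conditional mean of $u_t'$ is minus that of $u_t''$, so it is nonnegative. Thus $\sum_tu_t'\ge N$, where $N$ is the martingale obtained by conditionally centering each $u_t'$. By Eq. (4),

$$
\mathbb E(-N)_+=\tfrac12\mathbb E|N|\le\tfrac12(\mathbb EN^2)^{1/2}\le\tfrac12\sqrt{6A_i}.
$$

Finally, $\mathrm{TV}(P,P_{-i})=\mathbb E(1-M'M'')_+$. Combining the displays with the second part of Eq. (4) proves the claim. ∎

### A.3 Bias of an adaptively chosen test

**Proposition 1 (Bias with logarithmic dependence on the alphabet).** Let $Y$ be the transcript of a minibatch process. Let $|\varphi(y;z)|\le G(z)$, and set $\bar\varphi_i(y)=\mathbb E\,\varphi(y;z_i)$. With $\sigma_u$ defined from $G$ as in Assumption 1,

$$
\Big|\mathbb E\,\frac1n\sum_i\big(\varphi(Y;z_i)-\bar\varphi_i(Y)\big)\Big|\le\frac{5\sigma_2}{n}\sqrt{H\sum_tb_t}+16\sigma_q\Big(\frac{H\tau}{n}\Big)^{1/p}.
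$$

*Proof.* The $i$th summand has magnitude at most $\tilde G_i=G(z_i)+\mathbb EG(z_i)$. A transcript drawn from $P_{-i}$ is independent of $z_i$. Under that law, the summand therefore has mean zero after averaging over $D$. By Lemma 3 and $\mathrm{TV}\le1$, the left side is at most

$$
2\,\mathbb E\,\frac1n\sum_i\tilde G_i\Big(\sqrt{3A_i/2}+\min\{1,4I_i\}\Big).
$$

Apply Cauchy–Schwarz to the first part, using $\frac1n\sum_iA_i\le H\sum_tb_t/n^2$. Apply Hölder's inequality to the second, using $\frac1n\sum_i\min\{1,4I_i\}^p\le4H\tau/n$. The bound $(\frac1n\sum_i\mathbb E\tilde G_i^u)^{1/u}\le2\sigma_u$ completes the proof. ∎

## Appendix B. Explicit Population Bounds

### B.1 Arbitrary step schedules

**Theorem 1 (Explicit population bounds).** Under Assumption 1, both optimizers satisfy, for every $t<T$,

$$
\mathbb E\|\xi_t\|\le\sigma_2\sqrt{\frac{2H}{b}},\qquad
\mathbb E\|e_D(\Theta_t)\|\le7\sigma_2\sqrt{\frac{H(1+tb/n)}{n}}+16\sigma_q\Big(\frac{H(t+1)}{n}\Big)^{1/p}.\tag{5}
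$$

Consequently, DynSignSparseSGD satisfies

$$
\mathcal G_T\le\frac{\Delta}{\Lambda_T}+\frac{\bar L}{2\Lambda_T}\sum_{t<T}\lambda_t^2+3\sigma_2\sqrt{\frac Hb}+14\sigma_2\sqrt{\frac{H(1+Tb/n)}{n}}+32\sigma_q\Big(\frac{HT}{n}\Big)^{1/p}.\tag{6}
$$

SignSparseSGD satisfies Eq. (6) after adding the missed-mass term of Mrabah et al., namely $\Lambda_T^{-1}\sum_{t<T}\lambda_t\mathbb E\big[\|\nabla F(\Theta_t)\|-\|(\nabla F(\Theta_t))_S\|_1\big]$.

*Proof.* Put $v(\Theta;z)=\nabla\ell(\Theta;z)-\nabla F(\Theta)$. For each fixed $\Theta$, we have $\sum_i\mathbb E\,v(\Theta;z_i)=0$. Lemma 2, conditional on $D$ and $\Theta_t$, followed by Jensen's inequality, gives the first bound in Eq. (5).

*Bias for $b\le n/3$.* The first $t$ steps form a minibatch process whose symbols record the support and its signs. These symbols determine $\Theta_t$, and also $S$ when $t\ge1$. For the analysis, append one round with a minibatch $B'$ of size $b'=\lfloor n/3\rfloor\ge n/5$. It emits

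$$
s'=Q(w),\qquad w=\frac1{b'}\sum_{i\in B'}v(\Theta_t;z_i).
$$

The conditional mean of $w$ given $D$ and $\Theta_t$ is $e_D(\Theta_t)$. Hence

$$
\mathbb E\|e_D(\Theta_t)\|\le\mathbb E\|w\|=\mathbb E\langle s',w\rangle\le\mathbb E\langle s',e_D(\Theta_t)\rangle+\mathbb E\|w-e_D(\Theta_t)\| .
$$

Lemma 2 bounds the last term by $\sigma_2\sqrt{10H/n}$. For the preceding term, apply Proposition 1 with $\tau=t+1$ and $\varphi(Y;z)=\langle s',v(\Theta_t;z)\rangle$, noting that $\sum_i\bar\varphi_i=0$. This gives

$$
\mathbb E\|e_D(\Theta_t)\|\le\sigma_2\sqrt{\frac Hn}\Big(\sqrt{10}+5\sqrt{\tfrac{tb}n+\tfrac13}\Big)+16\sigma_q\Big(\frac{H(t+1)}n\Big)^{1/p}.
$$

By Cauchy–Schwarz, the first parenthesis is at most $\sqrt{40(1+tb/n)}$.

*Bias for $b>n/3$.* There are at most $e^{(t+1)H}$ pairs $(x,s)$ in which $x$ is reachable in $t$ steps and $s\in\mathcal U$. The norm $\|e_D(\Theta_t)\|$ is at most the maximum of $\frac1n\sum_i\langle s,v(x;z_i)\rangle$ over these pairs. Symmetrization and the sub-Gaussian maximal inequality bound its mean by $2\sigma_2\sqrt{2(t+1)H/n}$. Since $t+1\le3(1+tb/n)$, Eq. (5) follows.

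*Descent.* This step is the argument of Mrabah et al. Put $h_t=\nabla F(\Theta_t)$. Then

$$
\langle h_t,Q(g_t)\rangle\ge\|g_t\|-\|g_t-h_t\|\ge\|h_t\|-2\|g_t-h_t\|.
$$

Assumption 1(1) therefore yields

$$
F(\Theta_{t+1})\le F(\Theta_t)-\lambda_t\|h_t\|+2\lambda_t\|g_t-h_t\|+\tfrac12\bar L\lambda_t^2 .\tag{7}
$$

Summing and inserting Eq. (5) proves Eq. (6). For the static method, the same calculation on $S$ gives $\langle h_t,s_t\rangle\ge\|(h_t)_S\|_1-2\|g_t-h_t\|$, which produces the additional term. ∎

### B.2 Tuned rates

**Corollary 1 (Rate at every batch size).** Put $\varepsilon=\Phi(H)$, $T=\lceil V/\varepsilon^2\rceil$, and $\lambda_t=\sqrt{2\Delta/(T\bar L)}$. Under Assumption 1, DynSignSparseSGD satisfies $\mathcal G_T\le C\varepsilon$. Moreover, $T\le1+nV/\sigma^2$.

*Proof.* The first two terms of Eq. (6) sum to $\sqrt{2V/T}\le\sqrt2\,\varepsilon$. We consider the three entries of the minimum in Eq. (2).

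If $\varepsilon=\sigma$, use $\mathbb E\|g_t-h_t\|\le\sigma$ in Eq. (7). If $\varepsilon=\sqrt V$, then $T=1$. Applying Assumption 1(1) at $\Theta_0-\lambda_0Q(h_0)$ gives $\|h_0\|\le\sqrt{2V}$.

Otherwise, $\varepsilon$ is at least each of the three summands in Eq. (2), and $T\le2V/\varepsilon^2$. Therefore

$$
\sigma\sqrt{\frac Hn}\le\sigma\sqrt{\frac Hb}\le\varepsilon,\qquad\frac{\sigma\sqrt{HTb}}{n}\le\sqrt2\,\varepsilon,\qquad\sigma\Big(\frac{HT}n\Big)^{1/p}\le2\varepsilon .
$$

Substitute these in Eq. (6). The horizon bound follows from $\varepsilon\ge\min\{\sqrt V,\sigma/\sqrt n\}$. ∎

**Corollary 2 (Pointwise exponential tails).** Replace Assumption 1(2) by $\mathbb E\exp(\|v(\Theta;z_i)\|/\sigma)\le2$ for all $i$ and all $\Theta\in\mathcal A_T$. Then Eq. (6) holds with $p=1$ and with $\sigma_2,\sigma_q$ replaced by $C\sigma\log(2n)$.

*Proof.* Write $v=v'+v''$, where $v'$ is the radial truncation of $v$ at norm $\sigma\log(2n)$. Then $\mathbb E\exp(\|v''(\Theta;z_i)\|/\sigma)\le1+1/n$. Independence and the exponential maximal inequality over the at most $e^{tH}$ values of $\Theta_t$ give

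$$
\mathbb E\,\frac1n\sum_i\|v''(\Theta_t;z_i)\|\le\frac{\sigma(tH+1)}n .
$$

This also bounds the contribution of $v''$ to $\mathbb E\|g_t-h_t\|$. The population mean of $v'$ is minus that of $v''$, so its norm is at most $\sigma/n$. The proof of Eq. (5) applies to any field with an envelope and zero population mean. Apply it to $v'$ minus its population mean, whose envelope is $2\sigma\log(2n)$, and use Eq. (7). ∎

## Appendix C. Necessity of the Three Error Terms

Fix $n,b,k,T$ and the steps, and write $\iota=\log(2T)$. In Lemmas 5–7, $C_0$ is a sufficiently large universal constant and $c_0$ is a sufficiently small one. Chernoff and Bernstein bounds remain valid for sampling without replacement (Hoeffding 1963, Theorem 4). We repeatedly use $Te^{-a\iota}\le2^{-a}$ for $a\ge1$.

### C.1 A common construction

**Lemma 4 (Realizing a noise field).** Let $F$ be smooth and $X\subset\mathbb R^d$ finite. For $x\in X$, let $\zeta(x;z)$ have mean zero and satisfy $\|\zeta(x;z)\|\le G_0(z)$. There are smooth losses with mean $F$ such that $\nabla\ell(x;z)=\nabla F(x)+\zeta(x;z)$ on $X$ and $\|\nabla\ell-\nabla F\|\le2G_0(z)$ everywhere.

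*Proof.* Take $r_0$ smaller than half the least Euclidean distance in $X$. Let $\beta$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$, with $0\le\beta'\le2$. Set $\chi(u)=\beta\big(\frac1{2d}\log(r_0/\|u\|_2)\big)$ and $\chi(0)=1$. This function is smooth, equals one near zero, and satisfies $\|u\|_2\|\nabla\chi(u)\|_2\le1/d$. Define

$$
\ell(\Theta;z)=F(\Theta)+\sum_{x\in X}\chi(\Theta-x)\langle\zeta(x;z),\Theta-x\rangle .
$$

The summands have disjoint supports. With $u=\Theta-x$, each has gradient $\chi\zeta+\langle\zeta,u\rangle\nabla\chi$. The second part has norm at most $\|\zeta\|_2\|u\|_2\sqrt d\,\|\nabla\chi\|_2\le\|\zeta\|_\infty\le\|\zeta\|$. ∎

All instances have i.i.d. examples and $k$ blocks with budget one. The norm is thus the sum of the blockwise $\ell_\infty$ norms. Each block has $M$ *live* coordinates and some *flat* coordinates. Start from $\Theta_0=0$, and for $\varepsilon>0$ put

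$$
F(\Theta)=-\frac{\varepsilon^2}{k\bar L}\sum_{j\text{ live}}\sin(\bar L\Theta_j/\varepsilon).
$$

Assumption 1(1) holds on $\mathbb R^d$ with $L_j=\bar L/k$, provided that

$$
M\varepsilon^2\le V.\tag{8}
$$

We specify a mean-zero field $\zeta$ on the finite set of points reachable within $T$ steps. Its envelope will have $L^q$ norm at most $2$. Lemma 4 then gives Assumption 1(2) with $\sigma=4$.

It is convenient to use the *scaled gradient*

$$
kg_t=k\nabla F(\Theta_t)+\frac kb\sum_{i\in B_t}\zeta(\Theta_t;z_i).
$$

Its population part vanishes on flat coordinates. It has magnitude at most $\varepsilon$ on live coordinates and equals $-\varepsilon$ on those that are zero.

Call a block *trapped* if one of its live coordinates stays zero for all $t\le T$. Each trapped block contributes $\varepsilon/k$ to $\|\nabla F(\Theta_t)\|$ at every such time. Call $\varepsilon$ *attainable* if an instance of this form traps each block with probability at least $1/2$. For that instance,

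$$
\mathbb E\min_{t\le T}\|\nabla F(\Theta_t)\|\ge\varepsilon/2.\tag{9}
$$

### C.2 Minibatch noise

**Lemma 5 (Noise captures the selection).** Every $\varepsilon\le c_0\min\{\sqrt V,\sqrt{k/b},\iota^{-1/2}\}$ is attainable with $d\le Ck\iota$.

*Proof.* Take $M=1$, so Eq. (8) holds. For a large universal $C_1$, use $m=\lceil C_1\iota\rceil$ flat coordinates per block and put

$$
k'=\max\{1,\min\{k,\lfloor b/(C_1\iota)\rfloor\}\}.
$$

Divide the blocks into $k'$ groups of size at most $2k/k'$. An example consists of a uniform group label and independent uniform signs $y_1,\dots,y_m$. Its noise is $(k'/k)y_j$ on flat coordinate $j$ of each block in its group, and zero elsewhere. Its norm is at most $2$.

Fix a block and a step. The number $\nu$ of minibatch examples in its group is at least $b/(2k')$, except with probability $e^{-C_1\iota/8}$. This is certain when $k'=1$ and follows from Chernoff's bound otherwise. By the Paley–Zygmund inequality, a sum of $\nu$ uniform signs has magnitude at least $\sqrt\nu/2$ with probability at least $3/16$.

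Thus, except with further probability $(13/16)^m$, some flat scaled gradient has magnitude at least $\sqrt{k'/(8b)}$. This exceeds $\varepsilon$, because $k'/b\ge\min\{k/b,1/(2C_1\iota)\}$. A union bound over the steps shows that the live coordinate is never selected, with probability at least $1/2$. ∎

### C.3 Overfitting spread over all examples

**Lemma 6 (Aggregated minibatch signs).** Every $\varepsilon$ satisfying

$$
C_0\sqrt{k\iota/b}\le\varepsilon\le c_0\min\{1,(Vkb/n^2)^{1/4}\}
$$

is attainable with $d\le Cn^2$.

*Proof.* Put $\mu_0=\sqrt{bk}/n$ and $m=\lceil(480\varepsilon/\mu_0)^2\rceil$. Since $\mu_0\le\sqrt{k/b}\le\varepsilon$, we have $2\le m\le2(480\varepsilon/\mu_0)^2$. Each block has one flat coordinate and $M=2m$ live coordinates $(j,+),(j,-)$, for $1\le j\le m$. Equation (8) and the dimension bound hold for small $c_0$.

*The field.* An example has a uniform type in $\{1,\dots,k\}$, uniform signs $y_j$, and variables $y_j'$ uniform on $[-1,1]$, all independent. Put $\tilde y_j=y_j+y_j'/(2n)$. The perturbation only prevents ties. An example of type $r$ has noise only in block $r$.

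Call pair $j$ *marked* if either of its coordinates is nonzero. Its mark is $a_j=1$ if $(j,+)$ is nonzero, and $a_j=-1$ otherwise. If an unmarked pair exists, let $j$ be the first. The noise is then $-\tilde y_j$ on $(j,+)$ and $\tilde y_j$ on $(j,-)$. If all pairs are marked, the noise is

$$
w_a(z)=\sin\Big(m^{-1/2}\sum_ja_jy_j\Big)
$$

on the flat coordinate. All other entries are zero. This field has mean zero and norm at most $3/2$.

*Recording the signs.* Fix block $r$ and condition on the types. Let $n_r$ count the examples of type $r$. Since $n/k\ge b/k\ge C_0^2\iota$, we may assume $n/(2k)\le n_r\le2n/k$, at a cost of at most $1/16$ in probability. Each minibatch then contains at least $b/(4k)$ examples of type $r$, except with probability $e^{-b/(16k)}$.

Let $S_j$ and $\tilde S_j$ be the sums of $y_j$ and $\tilde y_j$ over the type-$r$ examples of $B_{j-1}$. Define $a_j=\operatorname{sgn}\tilde S_j$, with $a_j=1$ for an empty sum. When pair $j$ is the first unmarked pair at step $j-1$, its scaled gradients are $-\varepsilon\mp(k/b)\tilde S_j$. For a nonempty sum, the coordinate $(j,a_j)$ is almost surely the unique largest in magnitude. Hence, except with probability $1/16$, the first $\min\{m,T\}$ steps record these marks in order. Each leaves the other coordinate of its pair at zero. It remains to treat $T>m$.

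*The mean of the bias.* For each example $i$ of type $r$, put $X_{ij}=a_jy_j(z_i)\in\{-1,1\}$. The columns $(X_{ij})_i$ are i.i.d. over $j$. We have $a_jS_j=|S_j|$, because $S_j$ is an integer and $|\tilde S_j-S_j|\le1/2$. Given the minibatch, examples outside it are independent of $a_j$. By symmetry, all $X_{ij}$ therefore have mean $\mu=\mathbb E|S_j|/n_r$.

A sum of $\nu$ uniform signs has expected magnitude between $\sqrt{\nu/2}$ and $\sqrt\nu$. The number of terms in $S_j$ has mean at most $2b/k$ and is at least $b/(4k)$ with probability at least $1/2$. It follows that $\mu_0/12\le\mu\le3\mu_0$. For small $c_0$, this gives $40\varepsilon\le\mu\sqrt m\le1$.

Let $W$ be the average of $w_a(z_i)$ over the type-$r$ examples, and put $u=m^{-1/2}$. Independence of the columns gives

$$
\mathbb EW=\operatorname{Im}\,(\cos u+\mathrm i\mu\sin u)^m .
$$

The modulus of this power is at least $(1-\frac1{2m})^m\ge1/2$. Its argument $m\arctan(\mu\tan u)$ lies between $\frac\pi4\mu\sqrt m$ and $\tan(1)\mu\sqrt m<\frac\pi2$. Thus $\mathbb EW\ge\mu\sqrt m/4\ge10\varepsilon$.

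*The variance of the bias.* Condition on every column except $j$. Since $X_{ij}=\pm1$, the variable $W$ is a constant plus $n_r^{-1}\sum_i\gamma_iX_{ij}$, with $|\gamma_i|\le u$. Since $a_j^2=1$,

$$
\mathbb E\Big(\sum_i\gamma_iX_{ij}\Big)^2=\mathbb E\Big(\sum_i\gamma_iy_j(z_i)\Big)^2\le n_ru^2 .
$$

The Efron–Stein inequality gives $\operatorname{Var}W\le1/n_r\le2k/b\le\varepsilon^2$. Hence $W\ge6\varepsilon$, except with probability $1/16$.

*The trap.* Condition also on $D$ and $B_0,\dots,B_{m-1}$, with $W\ge6\varepsilon$. For $t\ge m$, as long as the marks are unchanged, the flat scaled gradient is the minibatch average of $k\mathbf 1\{\text{type}=r\}w_a$. Over $D$, these numbers have mean at least $3\varepsilon$, magnitude at most $k$, and second moment at most $2k$. By Bernstein's inequality, their minibatch average is below $2\varepsilon$ with probability at most $e^{-b\varepsilon^2/(6k)}\le e^{-C_0^2\iota/6}$.

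Except with probability $1/16$, the flat coordinate is therefore selected at every later step. The four failure probabilities sum to at most $1/4$. ∎

### C.4 Memorization of rare examples

**Lemma 7 (Memorized tags).** Every $\varepsilon$ satisfying

$$
C_0\sqrt{k\iota/b}\le\varepsilon\le c_0\min\{1,(Vk/n)^{1/(2+p)}\}
$$

is attainable with $d\le Cn$.

*Proof.* Put

$$
\omega=\frac1{16n},\qquad M=\Big\lceil\frac{(5\varepsilon)^p}{k\omega}\Big\rceil,\qquad\delta=kM\omega .
$$

The quantity being rounded is at least $b\varepsilon^2/k\ge1$. Thus $(5\varepsilon)^p\le\delta\le2(5\varepsilon)^p\le1$. Each block has $M$ live coordinates and one flat coordinate. Equation (8) and the dimension bound hold for small $c_0$.

An example carries at most one tag $(r,j)$, with $r\le k$ and $j\le M$. Each tag has probability $\omega$. Let $J_r$ be the set of nonzero live coordinates in block $r$. The noise in that block is

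$$
\zeta=\begin{cases}\omega-\mathbf 1\{\text{tag}=(r,j)\}&\text{on live }j\notin J_r,\\ 0&\text{on live }j\in J_r,\\ \delta^{-1/q}\big(\mathbf 1\{\text{tag}\in\{r\}\times J_r\}-|J_r|\omega\big)&\text{on the flat coordinate.}\end{cases}
$$

It has mean zero. Summing the blockwise norms gives the envelope $\delta^{-1/q}\mathbf 1\{\text{tagged}\}+\delta^{1/p}$, whose $L^q$ norm is at most $2$.

Fix block $r$. By Markov's inequality, $D$ contains at most $M/4$ examples with tags in this block, with probability at least $3/4$. The number of such examples in a given minibatch is binomial with mean $bM\omega\ge b\varepsilon^2/k\ge C_0^2\iota$. Hence every minibatch before time $T$ contains at least $bM\omega/2$ of them, with probability at least $3/4$. Assume both events.

We show by induction that only the flat coordinate and live coordinates whose tags occur in $D$ are ever selected. The induction hypothesis implies $|J_r|\le M/4$. A nonzero live coordinate has scaled gradient of magnitude at most $\varepsilon$. So does a zero live coordinate whose tag is absent from the minibatch, since its value is $-\varepsilon+k\omega$ and $k\omega\le\varepsilon$. It suffices to find a coordinate of larger magnitude.

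If the minibatch contains the tag of a zero live coordinate, that coordinate has magnitude at least $\varepsilon+k(1/b-\omega)>\varepsilon$. Otherwise, all minibatch tags from this block belong to $J_r$. The flat scaled gradient is then at least

$$
k\delta^{-1/q}\Big(\frac{M\omega}2-\frac{M\omega}4\Big)=\frac{\delta^{1/p}}4\ge\frac{5\varepsilon}4 .
$$

This completes the induction. At least $3M/4$ live coordinates stay zero, so the block is trapped. ∎

### C.5 The matching lower bound

**Theorem 2 (Sharpness at every batch size).** Fix integers $1\le b\le n$ and $k,T\ge1$, positive steps $\lambda_0,\dots,\lambda_{T-1}$, parameters $\sigma,\Delta,\bar L>0$, and $q\in[2,\infty]$. There is a problem with i.i.d. examples, smooth losses, $k$ blocks of budget one, and $d\le C(n^2+k\log(2T))$ that satisfies Assumption 1 on all of $\mathbb R^d$. On this problem, for any tie rule, DynSignSparseSGD has

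$$
\mathcal G_T\ \ge\ \mathbb E\min_{0\le t\le T}\|\nabla F(\Theta_t)\|\ \ge\ \frac{c\,\Phi(k)}{\sqrt{\log(2T)}} .
$$

*Proof.* Multiplying the loss by a positive constant leaves the trajectory unchanged. It multiplies $\sigma$, $\Delta$, $\bar L$, $\Phi(k)$, and all gradients by that constant. We may therefore take $\sigma=4$. Define

$$
\varepsilon_1=c_0\min\{\sqrt V,\sqrt{k/b},\iota^{-1/2}\},\qquad
\varepsilon_2=c_0\min\Big\{1,\max\Big\{\Big(\frac{Vkb}{n^2}\Big)^{1/4},\Big(\frac{Vk}n\Big)^{\frac1{2+p}}\Big\}\Big\}.
$$

Equation (2) gives $\Phi(k)\le C\min\{1,\sqrt V,\sqrt{k/b}+\varepsilon_2\}$.

If $\varepsilon_2\ge C_0\sqrt{k\iota/b}$, then Lemma 6 or Lemma 7 makes $\varepsilon_2$ attainable, and $\Phi(k)\le C\varepsilon_2$. Otherwise,

$$
\Phi(k)\le C\min\{1,\sqrt V,\sqrt{k\iota/b}\}\le C\sqrt\iota\,\varepsilon_1,
$$

and Lemma 5 makes $\varepsilon_1$ attainable. Equation (9) concludes the proof in both cases. ∎
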